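# AN EXACT CRITERION FOR THE DIFFERENTIATION FORMULA FOR INTEGRALS OVER SETS GIVEN BY SUBANALYTIC INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev expressed the gradient of an integral over $\{y:f(x,y)\in B\}$ as a volume integral, assuming that $f$ is scalar, has second derivatives and has no critical points in $y$. Here $f$ is vector-valued and critical points are allowed. When $f(x_0,\cdot)$ is analytic or subanalytic, we give a necessary and sufficient condition for differentiability at $x_0$ to hold for all Borel sets $B$, all regular deformations of $f(x_0,\cdot)$ and all regular compactly supported integrands. Whenever it holds, a volume formula exists. For globally subanalytic maps and deformations of polynomial growth, the formula extends to rapidly decreasing integrands, such as Gaussian densities. Without subanalyticity we obtain a sufficient condition, which contains Uryas'ev's theorem for bounded sets.

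## CONTENTS

1. Introduction
2. The gradient formula for the case with compact support
3. The criterion for the subanalytic case
4. The gradient formula for the case with unbounded support
5. Polynomial and linear cases
6. On stochastic quasi-gradients

## 1. INTRODUCTION

Consider the function

$$F(x)=\int_{f(x,y)\in B}p(x,y)\,\lambda(dy),\qquad x\in\mathbb R^n. \tag{1}$$

Here $y$ ranges over an open set $\Omega\subset\mathbb R^m$, the map $f$ takes values in $\mathbb R^k$, and $B\subset\mathbb R^k$ is a Borel set. The measure $\lambda=r\,dy$ has a locally integrable density $r\ge0$, for example $r=1$ or the indicator of a polyhedron. Probabilities of joint chance constraints have this form. We fix $x_0$ and put $g=f(x_0,\cdot)$.

For $k=1$ and $r=1$, Uryas'ev [16] proved that

$$F_{x_i}(x_0)=\int_{g(y)\in B}\Big[p_{x_i}-\operatorname{div}_y\big(p\,f_{x_i}\,g_y/|g_y|^2\big)\Big]dy. \tag{2}$$

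He assumed that $f_{xy}$ and $f_{yy}$ are continuous and that $f_y\neq0$. For unbounded sets he also assumed an estimate for the increments of the tail of (1).

Systems of inequalities with nondegenerate gradients were treated in [17], where $g_y/|g_y|^2$ is replaced by a smooth solution of a linear equation. Van Ackooij and Henrion [18] treat Gaussian vectors and constraints convex in $y$. Peng, Fu, Hu and Heidergott [12] and Ren and Fu [14] treat measurable functions of smooth vector-valued maps, under invertibility conditions on the Jacobian and integral conditions uniform in the parameter. Hoveijn [10] studied the volume of a sublevel set at a Morse critical value. Davydov [7] gave Hölder estimates in total variation between image measures. Aizenbud and Avni [1] over $p$-adic fields, and Reiser [13] over the reals, proved continuity of image densities for flat maps whose fibres have rational singularities. To my knowledge, no necessary and sufficient condition for a formula of type (2) has been given.

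We prove three theorems. Their nondegeneracy assumptions concern only the single map $g$.

- Theorem 1 requires a right inverse of $g_y$ which, together with its divergence, is locally in $L^q$. One may take $q=1$ if $k=1$, and any $q>1$ if $k\ge2$. The deformation needs only one derivative in $y$. Section 5 shows that $q=1$ is insufficient for $k=2$.
- Theorem 2, the main result, is the exact criterion for subanalytic $g$ and $r$. For $k=1$ it says that the functions $t\mapsto\int_{g\le t}\phi\,d\lambda$, $\phi\in C_c^\infty(\Omega)$, must be $C^1$. For every $k$, continuity of the image densities is sufficient.
- Theorem 3 treats unbounded supports for globally subanalytic $g$ and $r$, under growth conditions on $f$ and $p$. The tail estimate is proved rather than assumed.

In particular, a volume formula holds for Gaussian probabilities of polynomial systems when $g$ is flat and its fibres are reduced with rational singularities. It also holds in cases where the integral (2) diverges.

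The integration by parts in Section 2 is of the kind used in Malliavin calculus [4]. Lemma 2 follows an idea of Allard [2], also used by De Philippis and Rindler [8]. Lemma 3 combines the Knothe–Rosenblatt transformation [15] with the integration theory of Cluckers and Miller [5], [6].

## 2. THE GRADIENT FORMULA FOR THE CASE WITH COMPACT SUPPORT

Throughout, $g$ is Borel and locally bounded. Superscripts denote components. The pair $(f,p)$ is called *regular* if:

**(R1)** $f(x,\cdot)=g+u_x$ with $u_x\in C^1(\Omega;\mathbb R^k)$, and $x\mapsto u_x$ is differentiable at $x_0$ in the $C^1$ norm of every compact subset of $\Omega$;

**(R2)** $x\mapsto p(x,\cdot)\in L^1(\lambda)$ is differentiable at $x_0$, and $p_0=p(x_0,\cdot)$ belongs to $C^1(\Omega)$;

**(R3)** all the functions $p(x,\cdot)$ vanish outside one compact subset of $\Omega$.

The derivatives at $x_0$ are written $f_x$ and $p_x$.

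A *lifting* for $g$ is a collection of vector fields $V_j$ and functions $a_j$, $j=1,\dots,k$, all in $L^1_{\rm loc}(\lambda)$, such that

$$\int\big[\Psi_{t_j}+V_j\cdot\Psi_y+a_j\Psi\big]_{t=g(y)}\,\lambda(dy)=0 \tag{3}$$

for every $\Psi(t,y)\in C^1(\mathbb R^k\times\Omega)$ vanishing for $y$ outside a compact subset of $\Omega$. We write

$$D_j\phi=V_j\cdot\nabla\phi+a_j\phi .$$

If $g\in C^1$, then (3) is equivalent to

$$g_yV_j=e_j\quad\lambda\text{-a.e.},\qquad \operatorname{div}(rV_j)=ra_j\quad\text{in distributions}.$$

One direction is the chain rule. For the other, test (3) with $\phi(y)$ and with $(t_i-g^i(y))\phi(y)$.

**THEOREM 1.** *Let:*

1. *$(V,a)$ be a lifting for $g$;*
2. *in the case $k\ge2$, all $V_j$ and $a_j$ belong to $L^q_{\rm loc}(\lambda)$ for some $q>1$;*
3. *the pair $(f,p)$ be regular.*

*Then $F$ is differentiable at $x_0$, with a remainder uniform over all Borel sets $B$, and*

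$$F_{x_i}(x_0)=\int_{g(y)\in B}\Big[p_{x_i}-\sum_{j=1}^kD_j\big(p_0f^j_{x_i}\big)\Big]d\lambda . \tag{4}$$

To recover Theorem 1 of [16], multiply $p$ by a cutoff equal to one near the compact set considered there, and take $V=g_y/|g_y|^2$, $a=\operatorname{div}V$.

**PROOF.** We write $\|\cdot\|$ for the total variation norm and identify absolutely continuous measures with their densities. For $\zeta\in L^1(\lambda)$, let $P_u\zeta$ be the image of the measure $\zeta\lambda$ under $g+u$, and let $\bar P_u\zeta=\int_0^1P_{\theta u}\zeta\,d\theta$. Both have norm at most $\|\zeta\|_{L^1(\lambda)}$. Product test functions in (3) give

$$\partial_jP_0\phi=P_0D_j\phi,\qquad\phi\in C^1_c(\Omega). \tag{5}$$

We shall establish two properties, with convergence in total variation.

**(C)** If $u_l\to0$ in $C^1_{\rm loc}$ and $\zeta_l\to\zeta$ in $L^1(\lambda)$, then $P_{u_l}\zeta_l\to P_0\zeta$.

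**(H)** If $\phi\in C_c^1(\Omega)$, $\varepsilon_l\to0+$, $h_l\to h$ in $C^1_{\rm loc}$ and $u_l=\varepsilon_lh_l$, then

$$\varepsilon_l^{-1}(P_{u_l}\phi-P_0\phi)\to-\sum_j\partial_jP_0(\phi h^j).$$

By density, it is enough to prove (C) for $\zeta_l=\zeta\in C_c^1(\Omega)$. Applying (C) to sequences $\theta_lu_l$ shows that it also holds for $\bar P$.

**LEMMA 1.** *Properties (C) and (H) imply the conclusion of Theorem 1, for every lifting and every regular pair.*

**PROOF.** We have $F(x)=\nu_x(B)$, where $\nu_x=P_{u_x}p(x,\cdot)$. Suppose that $\varepsilon_l=|x_l-x_0|\to0$ and $(x_l-x_0)/\varepsilon_l\to e$. Put $u_l=u_{x_l}$, so that $u_l/\varepsilon_l\to f_xe$. Then

$$\frac{\nu_{x_l}-\nu_{x_0}}{\varepsilon_l}=P_{u_l}\frac{p(x_l,\cdot)-p_0}{\varepsilon_l}+\frac{P_{u_l}p_0-P_0p_0}{\varepsilon_l}\to P_0\Big[p_xe-\sum_jD_j(p_0f^j_xe)\Big]$$

by (C), (H) and (5). Since the unit sphere is compact, $x\mapsto\nu_x$ is differentiable at $x_0$ in total variation. □

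Fix $\phi\in C^1_c(\Omega)$ and define

$$E_{ij}(u)=P_u(\phi\,V_j\cdot\nabla u^i)+\bar P_u(u^iD_j\phi).$$

For smooth $\eta$, insert $\Psi=\phi(y)[\eta(t+u(y))-\eta(t)]$ in (3). In the term containing $D_j\phi$, use

$$\eta(g+u)-\eta(g)=\int_0^1u\cdot\nabla\eta(g+\theta u)\,d\theta .$$

The result is the distributional identity

$$\partial_j(P_u\phi-P_0\phi)+\sum_i\partial_iE_{ij}(u)=0. \tag{6}$$

Clearly $\|E_{ij}(u)\|\le C\|u\|_{C^1(\operatorname{supp}\phi)}$. Once (C) is known, for the sequences in (H) we have

$$\varepsilon_l^{-1}E_{ij}(u_l)\to P_0D_j(\phi h^i)=\partial_jP_0(\phi h^i). \tag{7}$$

Suppose $k=1$. The measures in (6) have compact support, so $P_u\phi-P_0\phi=-E_{11}(u)$. This gives (C), and then (7) gives (H).

For $k\ge2$ we need an estimate for the system (6).

**LEMMA 2.** *Let $1<\gamma<\infty$ and $0<\varepsilon\le1/2$. Let $\mu$, $G'_{ij}$ and $G''_{ij}$ be finite signed measures supported in a fixed ball of $\mathbb R^k$, and put $G=G'+G''$. Suppose that*

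$$\partial_j\mu+\sum_i\partial_iG_{ij}=0\ \text{ for all }j,\qquad\mu(\mathbb R^k)=0,\qquad\mu\ge-b,$$

*where $b\ge0$ and $\|b\|_{L^\gamma}\le C_0/\varepsilon$. Then*

$$\|\mu\|\le C\big(\|G'\|_{L^\gamma}+\|G''\|\log(1/\varepsilon)+\varepsilon\big),$$

*where $C$ depends only on the ball, $\gamma$ and $C_0$.*

**PROOF.** By mollification and lower semicontinuity of the norm, we may assume that all the data are smooth. Since $\Delta\mu=-\sum\partial_i\partial_jG_{ij}$, we have $\mu=\mathcal RG$, where $\mathcal R$ consists of second order Riesz transforms. By the Calderón–Zygmund theorem, $\mathcal R$ is bounded on $L^\gamma$ and has weak type $(1,1)$.

For $M>1$, the negative part of $\mu$ satisfies

$$\mu^-\le|\mathcal RG'|+\min(|\mathcal RG''|,M)+(b-M)_+ .$$

Integrate over the ball, using the weak type estimate at the levels between $1/M$ and $M$. This gives

$$\|\mu\|=2\int\mu^-\le C\big(\|G'\|_{L^\gamma}+M^{-1}+\|G''\|\log M+M^{1-\gamma}\|b\|_{L^\gamma}^\gamma\big).$$

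Now take $M=\varepsilon^{-(\gamma+1)/(\gamma-1)}$. □

By linearity we may assume $\phi\ge0$, and we may assume $q<\infty$. By (5), $P_0\phi$ belongs to $BV(\mathbb R^k)$, and hence to $L^{k'}$ with $k'=k/(k-1)$. Apply Lemma 2 with

$$\mu=(P_u\phi-P_0\phi)/\varepsilon,\qquad G'=0,\qquad G''=E(u)/\varepsilon,\qquad b=P_0\phi/\varepsilon .$$

We obtain

$$\|P_u\phi-P_0\phi\|\le C\varepsilon\log(1/\varepsilon)\qquad\text{if }\|u\|_{C^1(\operatorname{supp}\phi)}\le\varepsilon\le1/2. \tag{8}$$

This proves (C).

To prove (H), we omit the index $l$ and put

$$L=\sum_iP_0D_i(\phi h^i),\qquad\mu=\frac{P_u\phi-P_0\phi}{\varepsilon}+L,\qquad G_{ij}=\frac{E_{ij}(u)}{\varepsilon}-P_0D_j(\phi h^i).$$

By (5) and (6), these measures satisfy the equations of Lemma 2, and $\mu(\mathbb R^k)=0$. By (7), $\|G\|\to0$.

Each $G_{ij}$ is a sum of three measures $\tilde P\zeta$. Here $\tilde P$ is one of $P_u,\bar P_u,P_0$, and $\zeta$ vanishes outside $\operatorname{supp}\phi$ and stays bounded in $L^q(\lambda)$. Choose $0\le\chi\in C_c^1(\Omega)$ with $\chi=1$ on $\operatorname{supp}\phi$. Jensen's inequality for conditional expectations gives

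$$\tilde P\zeta=z\,\tilde P\chi,\qquad\int|z|^q\,d\tilde P\chi\le\int|\zeta|^q\,d\lambda\le C .$$

Let $\kappa$ be the minimum of the measures $\tilde P\chi$ and $P_0\chi$. Then $\|\kappa\|_{L^{k'}}\le C$, and (8) for $\chi$ gives $\|\tilde P\chi-\kappa\|\le C\varepsilon\log(1/\varepsilon)$. Define $\gamma_0\in(1,k')$ by $1/\gamma_0=1/q+(1-1/q)/k'$. By Hölder's inequality,

$$\|z\kappa\|_{L^{\gamma_0}}\le C,\qquad\|z(\tilde P\chi-\kappa)\|\le C\big(\varepsilon\log(1/\varepsilon)\big)^{1-1/q}.$$

Thus $G=G'+G''$, where $G'$ is bounded in $L^{\gamma_0}$ and $\|G''\|\log(1/\varepsilon)\to0$. Since $\|G'\|\to0$, interpolation gives $\|G'\|_{L^\gamma}\to0$ for $1<\gamma<\gamma_0$.

The case $\tilde P=P_0$ also shows that $L\in L^{\gamma_0}$. Lemma 2 with $b=P_0\phi/\varepsilon+|L|$ now yields $\|\mu\|\to0$. This is (H), and Lemma 1 completes the proof. □

## 3. THE CRITERION FOR THE SUBANALYTIC CASE

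Below, *subanalytic* means globally subanalytic. Semialgebraic maps are subanalytic, and so are restrictions of real analytic maps to compact boxes. A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. *Definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$, in which all constructible functions are definable. We use the following known facts.

**(F1)** Definability is preserved by composition, inversion and differentiation. The members of a definable family have a bounded number of connected components [9]. Hence, by the Cauchy–Crofton formula, the members of dimension at most $d$ that lie in a fixed ball have bounded $d$-dimensional Hausdorff measure.

**(F2)** Given finitely many constructible functions, there is a finite partition into analytic subanalytic cells on which they are analytic, and on which the subanalytic ones have constant sign [6, Corollary 2.8].

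**(F3)** If $J(v,z)$ is constructible, the set of $v$ for which $J(v,\cdot)$ is integrable is the zero set of a constructible function [6, Corollary 3.3]. If $J(v,\cdot)$ is integrable for every $v$, its integral is constructible in $v$ [5, Theorem 1.3].

Let $\hat t_j$ denote $t\in\mathbb R^k$ with the coordinate $t_j$ removed. For $k=1$, integration in $\hat t_j$ is over one point of unit mass. Recall that $P_0\phi$ is the image of $\phi\lambda$ under $g$.

**THEOREM 2.** *Let $g$ and $r$ be subanalytic on every compact box in $\Omega$. Then the following conditions are equivalent:*

a) *$F$ is differentiable at $x_0$ for every Borel set $B$ and every regular pair $(f,p)$ with $f(x_0,\cdot)=g$;*

b) *for every $\phi\in C_c^\infty(\Omega)$, the measure $P_0\phi$ has a density in $W^{1,1}(\mathbb R^k)$;*

c) *for every $\phi\in C_c^\infty(\Omega)$ and every $j$, the measure $P_0\phi$ has a density $\rho$ that is continuous on almost every line parallel to $e_j$ and satisfies $\int\sup_{t_j}|\rho|\,d\hat t_j<\infty$;*

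d) *$g$ has a lifting.*

*Under these conditions the remainder in a) is uniform in $B$, and formula (4) holds with every lifting.*

Condition c) holds if all the densities are continuous, since they have compact support. For $k=1$ it is exactly this continuity.

**PROOF.** The implication a) ⇒ b) is a standard argument for differentiable measures [4]. Take $p=\phi$ and $f=g+(x-x_0)_1e_j$, and put $\mu=P_0\phi$. The measures $l[\mu(\cdot-e_j/l)-\mu]$ converge on every Borel set. By Nikodym's theorems they are bounded in norm and their limit is a finite measure, which must be $-\partial_j\mu$. Hence $\mu\in BV$, and in particular $\mu$ is absolutely continuous. The difference quotients then vanish on Lebesgue null sets, and so does their limit. Thus $\mu\in W^{1,1}$.

Assume d). By (5), $P_0\phi\in BV$ for all $\phi\in C^1_c(\Omega)$. By density, $P_0\zeta$ is absolutely continuous for all $\zeta\in L^1(\lambda)$. Then (5) gives b), even for $\phi\in C_c^1(\Omega)$.

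The implication b) ⇒ c) follows from absolute continuity on lines and the inequality $\sup_{t_j}|\rho|\le\int|\partial_j\rho|\,dt_j$.

It remains to deduce d), (C) and (H) from c). This takes four lemmas. Put $S=(0,1)^{m-k}$.

**LEMMA 3.** *Let $g$ and $r$ be subanalytic on an open subanalytic set $Q\subset\Omega$ with $\lambda(Q)<\infty$. Suppose that the image of $1_Q\lambda$ under $g$ is absolutely continuous. Then there is a finite, possibly empty, family consisting of:*

- *open subanalytic sets $T_\alpha\subset\mathbb R^k$;*
- *definable analytic functions $\rho_\alpha:T_\alpha\to(0,\infty)$;*
- *definable analytic diffeomorphisms $\psi_\alpha$ of $T_\alpha\times S$ onto disjoint open subsets of $Q$;*

*such that*

$$g(\psi_\alpha(t,s))=t,\qquad\int_Q\zeta\,d\lambda=\sum_\alpha\int_S\int_{T_\alpha}\zeta(\psi_\alpha(t,s))\,\rho_\alpha(t)\,dt\,ds \tag{9}$$

*for every $\zeta\in L^1(\lambda)$.*

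**PROOF.** We discard subanalytic null sets freely. Split $Q\cap\{r>0\}$ into open cells on which $g$ and $r$ are analytic and all $k\times k$ minors of $g_y$ have constant sign. On each cell some minor is nonzero. Otherwise a set of positive $\lambda$-measure would have a null image.

Thus, for a suitable choice $z$ of $m-k$ coordinates of $y$, the map $y\mapsto(g(y),z)$ is a local diffeomorphism on the cell. Its fibres are finite and of bounded size. Ordering each fibre lexicographically splits the cell into finitely many subanalytic sets on which the map is injective. We pass to their interiors. In the coordinates $(t,z)$ on each piece, $\lambda$ has a positive, integrable, subanalytic density.

We now remove the variables $z$ one at a time. Let $J(v,z)$ be positive, constructible and integrable on an open subanalytic set, where $z$ is now a single variable. By (F2) we may assume that $J$ is analytic on a cell

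$$\{v\in T,\ z_-(v)<z<z_+(v)\},$$

whose walls may be infinite.

The function $J(v,\cdot)$ is integrable for almost every $v$. So the constructible function in (F3) vanishes almost everywhere, and hence identically on the open cells where it is analytic. After a null set is removed from $T$, the functions

$$H(v,z)=\int_{z_-(v)}^zJ(v,z')\,dz',\qquad J_1(v)=\int_{z_-(v)}^{z_+(v)}J(v,z')\,dz'$$

are therefore finite and constructible.

Choose an analytic subanalytic function $z_0(v)$ between the walls. After removing another closed null set from $T$, we may assume that $J_1(v)$ and $H(v,z_0(v))$ are analytic. Then $H$ is analytic on the whole cell over $T$, because $H(v,z)-H(v,z_0(v))$ is the integral of an analytic function over a compact segment.

Since $H_z=J>0$, the map $(v,z)\mapsto(v,H/J_1)$ is a definable analytic diffeomorphism onto $T\times(0,1)$. It carries $J\,dv\,dz$ to $J_1(v)\,dv\,ds$. The function $J_1$ is again positive, constructible and integrable. After $m-k$ such steps we obtain (9). □

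Extend $\rho_\alpha$ by zero. In Lemmas 4–6 we assume the hypotheses of Lemma 3, condition c), and

$$M_j(\hat t_j):=\max_\alpha\sup_{t_j}\rho_\alpha(t)\quad\text{is integrable for each }j. \tag{10}$$

For $\tau\ge0$ put $A_{\alpha\tau}=\{\rho_\alpha>\tau\}$. Let $\Pi(A)$ be the sum of the $(k-1)$-dimensional volumes of the $k$ coordinate projections of a set $A$. By (10),

$$\int_0^\infty\Pi(A_{\alpha\tau})\,d\tau\le\sum_j\int M_j\,d\hat t_j<\infty. \tag{11}$$

By (F1) there is an integer $N$ with the following property, for all $\alpha,\tau,s$. Every line parallel to a coordinate axis meets $A_{\alpha\tau}$ in a union of at most $N$ intervals, on each of which $\rho_\alpha$ and all components of $\psi_\alpha(\cdot,s)$ are monotone. Taking $\tau=0$, we get on each line parallel to $e_j$, with integration over its intersection with $T_\alpha$,

$$\int|\partial_j\rho_\alpha|\,dt_j\le NM_j,\qquad\int\frac{|\partial_{t_j}\psi_\alpha|}{1+|\psi_\alpha|^2}\,dt_j\le\pi mN. \tag{12}$$

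Accordingly, for $C^1$ functions or maps we use the norm

$$\|b\|_*=\sup_Q\big(|b|+(1+|y|^2)|\nabla b|\big).$$

**LEMMA 4.** *The formulas*

$$V_j\circ\psi_\alpha=\partial_{t_j}\psi_\alpha,\qquad a_j\circ\psi_\alpha=\partial_j\log\rho_\alpha$$

*define a lifting on $Q$. The functions $a_j$ and $|V_j|/(1+|y|^2)$ are $\lambda$-integrable on $Q$.*

**PROOF.** Integrability follows from (9), (10) and (12). For $\phi\in C_c^\infty(Q)$, the densities of $P_0\phi$ and $P_0D_j\phi$ are

$$\rho=\sum_\alpha1_{T_\alpha}\int_S\rho_\alpha\,\phi\circ\psi_\alpha\,ds,\qquad\sigma=\sum_\alpha1_{T_\alpha}\int_S\partial_{t_j}(\rho_\alpha\,\phi\circ\psi_\alpha)\,ds .$$

Take a line parallel to $e_j$ on which $M_j<\infty$. Its intersections with the sets $T_\alpha$ have finitely many endpoints. By (12) and Fubini's theorem, $\sigma$ is integrable on the line, and $\rho$ is a primitive of $\sigma$ on each interval containing no endpoint.

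By c), on almost every such line $\rho$ agrees almost everywhere with a continuous function. So it has no jumps at the endpoints, and $\partial_j\rho=\sigma$ in distributions. This is (3) for smooth products $\eta(t)\phi(y)$. The general case follows by $C^1$ approximation with sums of products. □

In the next two lemmas we fix $\alpha$, $s$ and $\tau>0$, and write

$$A=A_{\alpha\tau},\qquad\psi=\psi_\alpha(\cdot,s),\qquad w=\phi\circ\psi,\qquad U=u\circ\psi,\qquad\varepsilon=\|u\|_*<\infty .$$

Here $\phi\in C^1_c(Q)$. The test function $\eta\in C_c^\infty(\mathbb R^k)$ satisfies $|\eta|\le1$. The constants do not depend on $\alpha,s,\tau,u,\eta$.

**LEMMA 5.** *With $C$ also independent of $\phi$,*

$$\Big|\int_Aw\,[\eta(t+U)-\eta(t)]\,dt\Big|\le C\|\phi\|_*\,\varepsilon\,\Pi(A). \tag{13}$$

*Consequently,*

$$\|P_u\phi-P_0\phi\|\le C\|\phi\|_*\|u\|_* . \tag{14}$$

**PROOF.** Assume $\|\phi\|_*=1$. The set $A$ has finite measure. Extend $w$ and $U$ by zero outside $A$. By (12), their variations on each coordinate line meeting $A$ are at most $C$ and $C\varepsilon$ respectively, jumps included. Therefore they belong to $BV(\mathbb R^k)$, with

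$$\|Dw\|\le C\,\Pi(A),\qquad\|DU\|\le C\varepsilon\,\Pi(A).$$

The Lusin theorem for $BV$ maps [3, Theorem 5.34] provides a $\tfrac12$-Lipschitz map $\tilde U$ that equals $U$ outside a set of measure at most $C\|DU\|$. After composing with the projection onto a ball, we may assume $|\tilde U|\le\varepsilon$. The gradients agree almost everywhere on the coincidence set, so $\int|\nabla\tilde U|\le C\varepsilon\Pi(A)$. Replacing $U$ by $\tilde U$ changes the integral in (13) by at most $C\varepsilon\Pi(A)$.

The maps $\Phi_\theta=\mathrm{id}+\theta\tilde U$, $0\le\theta\le1$, are bi-Lipschitz bijections of $\mathbb R^k$ with Jacobian at least $2^{-k}$. Changing variables by $\Phi_1$ in $\int w\eta$ gives

$$\Big|\int w\,(\eta\circ\Phi_1-\eta)\Big|\le\int|w-w\circ\Phi_1|+\int|1-\det\nabla\Phi_1| .$$

The second term is at most $C\int|\nabla\tilde U|$. The first is at most $2^k\varepsilon\|Dw\|$. For smooth $w$ this follows by differentiating $w\circ\Phi_\theta$ in $\theta$, and in general by mollification. This proves (13).

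For (14), substitute $\rho_\alpha=\int_0^\infty1_{A_{\alpha\tau}}d\tau$ in (9) and use (11). □

**LEMMA 6.** *Let $Q$ be an open box with compact closure in $\Omega$. Form $E_{jj}(u)$ with the lifting of Lemma 4. Then, for fixed $\phi$ and for $u\in C^1(\Omega;\mathbb R^k)$, the measure*

$$Z(u)=P_u\phi-P_0\phi+\sum_jE_{jj}(u)$$

*satisfies $\|Z(u)\|=o(\varepsilon)$ as $\varepsilon\to0$.*

**PROOF.** Put $\bar\eta(t)=\int_0^1\eta(t+\theta U(t))\,d\theta$. Apply (3) to

$$\Psi=\phi(y)u^j(y)\int_0^1\eta(t+\theta u(y))\,d\theta$$

to rewrite the term $\bar P_u(u^jD_j\phi)$. In the coordinates (9), the expression $b_{t_j}+V_j\cdot b_y$ is the derivative in $t_j$ of $b(t,\psi(t))$. We therefore obtain

$$\int\eta\,dZ(u)=\sum_\alpha\int_S\int_0^\infty\ell\,d\tau\,ds,$$

where

$$\ell=\int_Aw\,\big[\eta(t+U)(1+\operatorname{div}U)-\eta(t)-\operatorname{div}(\bar\eta U)\big]dt .$$

We claim that for $\varepsilon\le1$

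$$|\ell|\le C\varepsilon\min(\Pi(A),\varepsilon). \tag{15}$$

Given (15), the lemma follows from (11) and dominated convergence.

*The first bound.* We have (13) and $\int_A|\nabla U|\le C\varepsilon\Pi(A)$. In the remaining term, integrate $w\,\partial_j(\bar\eta U^j)$ by parts along each line parallel to $e_j$. Since $|\bar\eta U|\le\varepsilon$, each line meeting $A$ contributes at most $C\varepsilon$. Hence $|\ell|\le C\varepsilon\Pi(A)$.

*The second bound.* Let $\Gamma=\{(t,\psi(t)):t\in A\}$, oriented by $t$. These graphs form a definable family in a fixed ball. For continuous $k$-forms $\omega$ and $C^1$ forms $\sigma$ of degree $k-1$, defined near the closure of $\Gamma$, we have

$$\Big|\int_\Gamma\omega\Big|\le C\sup_\Gamma|\omega|,\qquad\Big|\int_\Gamma d\sigma\Big|\le C\sup_\Gamma|\sigma| . \tag{16}$$

The first inequality follows from (F1). For the second, let $A^\delta=\{t:\operatorname{dist}(t,\mathbb R^k\setminus A)>\delta\}$. This definable set has finite perimeter and compact closure in $A$. By the Gauss–Green and area formulas, the integral of $d\sigma$ over the graph above $A^\delta$ is at most $\sup_\Gamma|\sigma|$ times the $(k-1)$-measure of the graph above $\partial A^\delta$. By (F1), this measure is bounded uniformly in $s,\tau,\delta$. Letting $\delta\to0$ proves (16).

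For fixed $\eta$, the quantity $\ell$ is continuous in $u$ in the $C^1$ norm, so we may assume that $u$ is smooth. On $\mathbb R^k\times\Omega$ define

$$\beta=\int_0^1\eta(t+\theta u(y))\sum_j(-1)^{j-1}u^j\bigwedge_{i\ne j}(dt_i+\theta\,du^i)\,d\theta .$$

The homotopy formula for the closed form $\eta\,dt_1\wedge\dots\wedge dt_k$ and the maps $(t,y)\mapsto t+\theta u(y)$ gives

$$d\beta=\eta(t+u)\bigwedge_i(dt_i+du^i)-\eta(t)\bigwedge_idt_i .$$

Let $\beta_0$ be obtained from $\beta$ by deleting the terms $\theta\,du^i$. Then $|\beta-\beta_0|\le C\varepsilon^2$ on $\Gamma$, and $d\beta_0$ pulls back to $\operatorname{div}(\bar\eta U)\,dt$ on $A$.

In $\bigwedge_i(dt_i+du^i)$, the terms with at most one factor $du^i$ pull back to $(1+\operatorname{div}U)\,dt$. The other terms make up a form of size $O(\varepsilon^2)$. By (16),

$$\begin{aligned}\ell&=\int_\Gamma\phi\,d(\beta-\beta_0)+O(\varepsilon^2)\\&=\int_\Gamma d\big(\phi(\beta-\beta_0)\big)-\int_\Gamma d\phi\wedge(\beta-\beta_0)+O(\varepsilon^2)=O(\varepsilon^2).\end{aligned}$$

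This proves (15). □

We now finish the proof of the theorem. Assume c), and let $Q$ be an open box with compact closure in $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi\ge1_Q$. The image of $1_Q\lambda$ is dominated by $P_0\chi$, so Lemma 3 applies. Each $\rho_\alpha$ is continuous on the open set $T_\alpha$ and is bounded almost everywhere by the density of $P_0\chi$. Thus c) gives (10), and Lemmas 4–6 apply to $Q$.

Take a locally finite smooth partition of unity $\{\chi_Q\}$ subordinate to such boxes. Applying (3) on each box to $\chi_Q\Psi$ and summing shows that

$$V_j=\sum_Q\chi_QV_j^Q,\qquad a_j=\sum_QD_j^Q\chi_Q$$

is a lifting on $\Omega$. This is d).

Estimate (14) and the partition of unity give (C). Lemma 6 and (7) then give (H) for $\phi$ supported in one box. Since (H) is linear in $\phi$ and does not involve the lifting, it holds for all $\phi\in C_c^1(\Omega)$. Lemma 1 yields a), the uniformity in $B$, and (4). □

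## 4. THE GRADIENT FORMULA FOR THE CASE WITH UNBOUNDED SUPPORT

Let $\Omega=\mathbb R^m$. We call a lifting *tempered* if $(|V_j|+|a_j|)(1+|y|)^{-d}\in L^1(\lambda)$ for some $d$ and all $j$. We need one more known fact.

**(F4)** Let $J(R,t)$ be constructible and integrable in $t$ for every $R$. Then its domain has a finite subanalytic partition with the following property. Each piece either has null fibres, or on it $J$ is a finite sum of terms $c(R)K(R,t)$. Here $c$ is constructible, and $K$ is a product of subanalytic functions and logarithms of positive subanalytic functions that is integrable in $t$ on the piece [6, Theorem 1.3].

**THEOREM 3.** *Let:*

1. *$g$ and $r$ be subanalytic on $\mathbb R^m$ and satisfy the equivalent conditions of Theorem 2;*
2. *conditions (R1) and (R2) hold;*
3. *$|u_x(y)|+|\nabla u_x(y)|\le C|x-x_0|(1+|y|)^d$ for some $C,d$, all $y$, and all $x$ near $x_0$;*
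4. *$p_0$ and $\nabla p_0$ decrease faster than every power of $|y|$.*

*Then $g$ has a tempered lifting. The function $F$ is differentiable at $x_0$, uniformly in $B$, and (4) holds, as an absolutely convergent integral, with every tempered lifting.*

**PROOF.** For $R\ge1$ put $\chi^R(y)=(1-|y|^2/R^2)_+^2$. This function belongs to $C_c^1$, so $\rho^R=P_0\chi^R$ belongs to $W^{1,1}$. We first show that, for some $d_0$ and all large $R$,

$$\|\rho^R\|_{W^{1,1}}\le CR^{d_0}. \tag{17}$$

By (F3), the function $G(R,t)=\int_{g\le t}\chi^R\,d\lambda$, with the inequality understood coordinatewise, is constructible. Choose a cell decomposition on which the subanalytic functions defining $G$ are analytic. Let $J=\partial_j\partial_1\cdots\partial_kG$ on the open cells and $J=0$ elsewhere, where the derivatives are in $t$. Then $J$ is constructible.

For all large $R$ the remaining cells have null fibres. Hence $J(R,\cdot)=\partial_j\rho^R$ almost everywhere, and (F4) applies on this range of $R$. Since $|\log b|=\log\max(b,1/b)$, each $|K|$ is constructible. By (F3), so is $\int|K|\,dt$, and so is $\|\rho^R\|_{L^1}=\int\chi^Rd\lambda$. Constructible functions of one variable grow at most polynomially at infinity, because subanalytic ones do. This proves (17).

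Choose a positive integer $d_1>d_0/2$ and put $\varpi=(1+|y|^2)^{d_1}$. We have

$$\varpi^{-1}\le C\sum_{l\ge0}4^{-ld_1}\chi^{2^l}.$$

By (17), the image of $\varpi^{-1}\lambda$ under $g$ is dominated by a function in $W^{1,1}(\mathbb R^k)$. Therefore the measure $\varpi^{-1}\lambda$ satisfies the hypotheses of Lemma 3 and condition (10) with $Q=\mathbb R^m$. It also satisfies c), since $\varpi$ is smooth and positive.

Let $(V,\tilde a)$ be the lifting that Lemma 4 gives for this measure. Testing with $\varpi\Psi$ shows that $V_j$ and $a_j=\tilde a_j+V_j\cdot\nabla\log\varpi$ form a lifting for $\lambda$. It is tempered. Estimate (14) becomes

$$\|P_u\phi-P_0\phi\|\le C\|\varpi\phi\|_*\|u\|_*,\qquad\phi\in C^1_c(\mathbb R^m). \tag{18}$$

Using a standard dyadic partition of unity, write $p_0=\sum_{l\ge0}\phi_l$. Here $\phi_l$ is supported in $|y|\le2^{l+1}$ and, for $l\ge1$, in $|y|\ge2^{l-1}$. Cutting off $u_x$ between the radii $2^{l+1}$ and $2^{l+2}$ does not change $P_{u_x}\phi_l$. So conditions 3 and 4, together with (18), give

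$$\|P_{u_x}\phi_l-P_0\phi_l\|\le C2^{-l}|x-x_0| .$$

By Theorem 2, each map $x\mapsto P_{u_x}\phi_l$ is differentiable at $x_0$ in total variation. Its partial derivatives are $-P_0\sum_jD_j(\phi_lf^j_{x_i})$, for any lifting. The last estimate allows us to differentiate the series term by term.

By condition 3, $f_x$ and its gradient grow polynomially. For a tempered lifting, $\sum_lD_j(\phi_lf^j_{x_i})$ therefore converges in $L^1(\lambda)$ to $D_j(p_0f^j_{x_i})$. Finally, the increment of $p$ is handled by (C), exactly as in Lemma 1. □

## 5. POLYNOMIAL AND LINEAR CASES

Let $f$ be a polynomial map in $(x,y)$, and let $r=1$. Let $p(x,\cdot)$ be a nondegenerate Gaussian density whose mean and covariance are differentiable at $x_0$. Then conditions 2–4 of Theorem 3 hold.

**COROLLARY.** *In this setting the conclusion of Theorem 3 holds in each of the following cases:*

1. *the complexification $g:\mathbb C^m\to\mathbb C^k$ is flat, and its fibres are reduced with rational singularities;*
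2. *$k=1$ and $g=\sum_{i=1}^m g_i(y_i)$, where the polynomials $g_i$ have degrees $d_i\ge1$ with $\sum1/d_i>1$.*

**PROOF.** In case 1, Reiser [13, Theorem 1.11] proved that the image under $g$ of every continuous compactly supported density is a continuous density. This gives c).

In case 2, van der Corput's lemma bounds the integral of $\exp(\sqrt{-1}\,\xi g_i)$ over any bounded interval by $C|\xi|^{-1/d_i}$. Integrating by parts once in each variable shows that the Fourier transform of $P_0\phi$ is $O(|\xi|^{-\sum1/d_i})$. It is integrable, so the density is continuous. □

The threshold in case 2 cannot be lowered. If all $d_i$ are even, $f=\sum y_i^{d_i}-x$ and $B=(-\infty,0]$, then $F(x)=0$ for $x\le0$ and $F(x)\sim c\,x^{\sum1/d_i}$ as $x\to0+$, with $c>0$.

**Example 1: formula (2) diverges, but (4) holds.** Let

$$g=y_1^2+y_2^3+y_3^3,\qquad f=g-x,\qquad B=(-\infty,0],\qquad x_0=0,$$

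and let $p$ be the standard Gaussian density. The corollary applies, since $\sum1/d_i=7/6$.

Put $\sigma=(y_2^2+y_3^2)^{1/2}$, and consider the region $y_2,y_3<0$, $|y_1|<\sigma^2/10$, with $\sigma$ small. There $g<0$ and $4\sigma^4\le|g_y|^2\le10\sigma^4$, so

$$\operatorname{div}\frac{g_y}{|g_y|^2}=\frac{2-16y_1^2/|g_y|^2+O(\sigma)}{|g_y|^2}\ge\frac1{10\sigma^4}.$$

The term of (2) containing $\nabla p$ is only $O(\sigma^{-2})$. Hence the integral (2) over this region diverges like $\int_0d\sigma/\sigma$.

A tempered lifting is given explicitly by

$$V^i=\frac{y_i^{d_i+1}}{d_i\sum_ly_l^{2d_l}},\qquad a=\operatorname{div}V\quad(y\ne0).$$

Indeed, $g_yV=1$. Under the dilation $y_i\mapsto\tau^{1/d_i}y_i$, the quantities $V^i$, $a$ and $dy$ are multiplied by $\tau^{1/d_i-1}$, $\tau^{-1}$ and $\tau^{7/6}$ respectively. So $V$ and $a$ are integrable near the origin and bounded away from it. A cutoff at scale $\tau$ produces an error $O(\tau^{1/6})$, so the distributional divergence has no extra term at the origin.

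**Example 2: a linear map with a lifting but no derivative.** We show that for $k=2$ one can drop neither condition 2 of Theorem 1 nor the subanalyticity of $r$ in Theorem 2. Let

$$y=(v,z)\in\mathbb R^2\times\mathbb R^2,\qquad f(x,y)=v+xz,\qquad x_0=0,\qquad p=\chi(v)\chi(z).$$

Here $0\le\chi\in C_c^\infty(\mathbb R^2)$, and the integer translates of $\chi$ sum to one.

By Ornstein's theorem [11], the $L^1$ norm of $\omega_{11}$ is not bounded by a constant times the sum of those of $\omega_{11}-\omega_{22}$ and $\omega_{12}$, for $\omega\in C_c^\infty((0,1)^2)$. Subscripts of $\omega$ denote partial derivatives. Extend $\omega$ periodically and put

$$b=\omega_{11},\qquad W_1=(\omega_{11}-\omega_{22},\ \omega_{12}),\qquad W_2=(\omega_{12},0).$$

Then $b$ has mean zero and $\partial_jb=\operatorname{div}W_j$. We can thus choose such functions $b_l,W_{lj}$ with $\|W_{lj}\|_1\le2^{-l}$ and with $\|b_l\|_1$ as large as we wish, the norms being taken over a period.

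Put $\delta_0=1$. We choose $b_l$ and then $\delta_l$ inductively, with $0<\delta_l\le\delta_{l-1}/2$ and $\delta_l\sup|b_l|\le2^{-l-1}\delta_{l-1}$, and set

$$r(v,z)=1+\sum_{l\ge1}\delta_l\,b_l(z+v/\delta_l).$$

Then $r$ is continuous and $1/2\le r\le3/2$. The locally integrable fields

$$V_j=\Big(e_j,\ -r^{-1}\sum_lW_{lj}(z+v/\delta_l)\Big)$$

satisfy $g_yV_j=e_j$ and $\operatorname{div}(rV_j)=0$. With $a_j=0$ they form a lifting.

The measure $\nu_x$ has density $\int(pr)(t-xz,z)\,dz$. The $l$-th term of $r$ contributes zero at $x=0$. At $x=\delta_l$ it contributes

$$\delta_l\,b_l(t/\delta_l)\int\chi(t-\delta_lz)\chi(z)\,dz,$$

whose $L^1$ norm is at least $\delta_l(\|b_l\|_1-1)$ if $\delta_l$ is small enough.

The earlier terms are smooth and contribute at most $K_l\delta_l$ to $\|\nu_{\delta_l}-\nu_0\|$, where $K_l$ depends only on the earlier choices. The later terms contribute at most $\delta_l$. Choosing $\|b_l\|_1\ge K_l+l+2$ gives

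$$\|\nu_{\delta_l}-\nu_0\|\ge l\,\delta_l .$$

By Nikodym's boundedness theorem, the quotients $(F(\delta_l)-F(0))/\delta_l$ are unbounded for some fixed Borel set $B$.

## 6. ON STOCHASTIC QUASI-GRADIENTS

Formula (4) can be used in the minimization scheme of [16, Section 5]. Suppose that one of the theorems gives (4) at the current point $x_0$, and that $p_0$ is a positive probability density with respect to $\lambda$. Draw $y$ from $p_0\lambda$ and put

$$\xi_i=\frac{1_B(g(y))}{p_0(y)}\Big[p_{x_i}-\sum_jD_j(p_0f^j_{x_i})\Big](y).$$

Then $\xi$ is integrable and its expectation is $F_x(x_0)$. The same lifting serves for all sets $B$ and all coordinates of $x$. A convergence proof for the resulting algorithm needs further information, such as variance bounds and continuity of the gradient, which the theorems above do not provide.
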